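# MEANS AND WORST-CASE VARIANCES OF REDUCED ORDER STATISTICS, WITH APPLICATION TO NONNEGATIVE LINEAR COMBINATIONS IN THE NON-I.I.D. CASE

Claude

*Autonomous unpublished manuscript*

Compare $n$ independent rv's with an i.i.d. sample from their average df. In the usual limit theory, a linear combination of order statistics has the larger variance in the i.i.d. sample. We determine how badly this comparison can fail. Over all df's and all nonnegative weights, the largest ratio of the non-i.i.d. variance to the i.i.d. variance is asymptotic to $\frac12\log_2 n$. If the weights are confined to an interval of ranks of length $L$ on the logit scale, the largest ratio is at most $C(1+L)$, and it is asymptotic to $L/(4\log 2)$ as $L\to\infty$. We also find, for every $n$, the exact extreme values of the mean of each reduced order statistic.

## 1. Notation and results

Let $\beta_1,\dots,\beta_n$ be independent rv's on $[0,1]$ whose df's satisfy

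$$n^{-1}\sum_1^n G_i(t)=t\qquad\text{for }0\le t\le 1. \tag{1.1}$$

Shorack (1973) reduces any row of independent rv's with continuous df's to this form by applying their average df. The $G_i$ are Lipschitz, so ties have probability zero.

Let $\beta_{(1)}<\dots<\beta_{(n)}$ be the ordered values, and let $N(t)$ count the $\beta_i\le t$. The *reduced empirical process* and the *reduced quantile process* are

$$X_n(t)=n^{-1/2}[N(t)-nt],\qquad Y_n(t)=n^{1/2}[\beta_{(\lceil nt\rceil)}-t].$$

A star, as in $P^*$ or $\operatorname{Var}^*$, refers to the case in which all the $\beta_i$ are Uniform$(0,1)$.

The covariance function of $X_n$ can be written as

$$K_n(s,t)=s\wedge t-st-n^{-1}\sum_1^n[G_i(s)-s][G_i(t)-t]. \tag{1.2}$$

The last sum is a nonnegative definite kernel. So every linear functional of $X_n$ has its largest variance in the i.i.d. case. By Theorem 3 of Shorack (1973), the same is true of the limiting variance of a sufficiently regular linear combination of order statistics.

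That paper sets aside the exact mean and covariance of $Y_n$ as difficult. We ask what remains of the comparison for order statistics when no regularity is assumed. The mean has a simple exact description.

**THEOREM 1.** *Let $\iota$ be the index for which $\beta_\iota=\beta_{(k)}$. Under (1.1),*

$$nE\beta_{(k)}=k-E\,G_\iota(\beta_\iota),$$

*and*

$$k-\frac{k}{k+1}\ \le\ nE\beta_{(k)}\ \le\ k-\frac1{n-k+2}.$$

*Both bounds are attained for every $1\le k\le n$. In particular $|EY_n(t)|<n^{-1/2}$ for $0<t\le1$.*

For variances, fix ranks $1\le a\le b\le n$ and consider

$$T=\sum_{k=a}^b h_k(\beta_{(k)}), \tag{1.3}$$

where each $h_k$ is nondecreasing on $(0,1)$ and $E^*h_k(\beta_{(k)})^2<\infty$. Let $R_n(a,b)$ be the smallest constant for which

$$\operatorname{Var}T\le R_n(a,b)\operatorname{Var}^*T$$

holds for all such $T$ and all df's satisfying (1.1). Put

$$u_k=\log\frac{k}{n+1-k},\qquad L=u_b-u_a. \tag{1.4}$$

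**THEOREM 2.** (i) *Uniformly in $n$, $a$ and $b$,*

$$R_n(a,b)=(1+o(1))\,\frac{L}{4\log2}\qquad\text{as }L\to\infty.$$

*The lower bound holds already for $h_k=c_kh$ with $c_k\in\{0,1\}$ and $h$ bounded.*

(ii) *There is an absolute constant $C$ such that $R_n(a,b)\le C(1+L)$ for all $n$, $a$ and $b$.*

**COROLLARY 1.** *$R_n(1,n)\sim\frac12\log_2n$ as $n\to\infty$.*

This is the case $L=2\log n$. The lower bound comes from the following row:

$$\beta_1\text{ is uniform on }\Big[0,\tfrac1{2n}\Big]\cup\Big[1-\tfrac1{2n},1\Big],\qquad \beta_i\text{ is uniform on }\Big[\tfrac{2i-3}{2n},\tfrac{2i-1}{2n}\Big]\text{ for }i\ge2. \tag{1.5}$$

Here $|N(t)-nt|\le 3/2$ for all $t$, so $X_n\to0$ uniformly. Thus the worst variance ratio occurs for a row whose limiting process has no variability at all.

**REMARK 1.** Hoeffding (1956) compares the distribution of a single count $N(t)$ with the binomial, and we use his theorem repeatedly. Sen (1970) deduced comparisons for the distribution and the median of a single order statistic. Bretagnolle (1981) treats the Kolmogorov–Smirnov statistic, and Xia (2018) gives nonasymptotic bounds for percentiles. The large-sample effect of heterogeneity on linear combinations was studied by Stigler (1976). Einmahl and He (2026) use the reduction in asymptotic variance to shorten confidence intervals for quantiles.

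We know of no earlier variance comparison that is uniform in the weights and the df's. Since the $h_k$ are unrestricted, the variance may be carried by arbitrarily rare events. Most of the work goes into the joint probabilities of such events (Lemma 2). The application to unreduced observations is in Section 3.

## 2. Proofs

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Four known facts are used.

- **(F1)** If $S$ is a sum of $n$ independent indicators with $ES=nt$, and $k\ge nt+1$ is an integer, then $P(S\ge k)\le P(\mathrm{Bin}(n,t)\ge k)$ (Hoeffding (1956), Theorem 4).
- **(F2)** A binomial rv $W$ satisfies $P(W\ge\lfloor EW\rfloor)\ge\frac12$ (Jogdeo and Samuels (1968)).
- **(F3)** Two nondecreasing functions of independent rv's have nonnegative covariance (Esary, Proschan and Walkup (1967)).
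- **(F4)** Let $(\xi_i,\eta_i)$ be i.i.d. pairs of indicators with correlation $\rho$. Then a function of the $\xi$'s and a function of the $\eta$'s have correlation at most $|\rho|$ (Witsenhausen (1975)).

**PROOF OF THEOREM 1.** Let $N_i(t)$ be $N(t)$ with $\beta_i$ left out. Then

$$k=\sum_iP(\beta_i\le\beta_{(k)})=\sum_i\int P(N_i(t)<k)\,dG_i(t),$$

while (1.1) gives

$$nE\beta_{(k)}=\sum_i\int P(N(t)<k)\,dG_i(t).$$

The two integrands differ by $G_i(t)P(N_i(t)=k-1)$. Subtraction gives the identity.

The rv's $U_i=G_i(\beta_i)$ are i.i.d. uniform, and $\beta_i=G_i^{-1}(U_i)$ a.s. Let $S$ be the set of indices of the $n-k+1$ largest observations. Then $U_\iota\ge\min_{i\in S}U_i$.

For a fixed set $S_0$ of that size, the event $\{S=S_0\}$ is increasing in $(U_i)_{i\in S_0}$. Conditioning on the other $U_i$ and using (F3),

$$E\big[\min_{i\in S_0}U_i;\ S=S_0\big]\ge \frac{P(S=S_0)}{n-k+2}.$$

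Summing over $S_0$ gives $EU_\iota\ge1/(n-k+2)$. The same argument for the $k$ smallest observations gives $EU_\iota\le k/(k+1)$.

For equality, let $j$ of the rv's be uniform on $[0,j/n]$ and the others uniform on $[j/n,1]$. The choices $j=k-1$ and $j=k$ attain the two bounds. Finally, $E\beta_{(k)}$ lies strictly between $(k-1)/n$ and $k/n$, which gives the bound on $EY_n$. □

**PROOF OF THEOREM 2.** We identify a *pair* $A=(k,t)$, where $0<t<1$, with the event $\{N(t)\ge k\}$. Write

$$p=P^*(A),\qquad g=k-nt,\qquad v=\min(k,n-k).$$

We attach the subscript $A$, or write $v_k$, when needed. Replacing each $\beta_i$ by $1-\beta_i$ turns the complement of $(k,t)$ into $(n+1-k,1-t)$. We call this *reflection*.

*Step 1: reduction.* Truncating the $h_k$ does not increase $\operatorname{Var}^*T$, by (F3). So by Fatou's lemma we may assume they are bounded. Then, a.s.,

$$T=\text{const}-\int 1_A\,\mu(dA),$$

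where $\mu$ is the finite measure on pairs that equals $dh_k$ at rank $k$. Let $V(\mu)$ and $V^*(\mu)$ be the variances of this integral under $P$ and $P^*$.

All covariances $\operatorname{Cov}^*(1_A,1_B)$ are nonnegative by (F3). Hence $V^*$ is superadditive, while $V^{1/2}$ is subadditive. The Cauchy–Schwarz inequality now gives

$$\mu=\sum\mu_l\ \text{ and }\ V(\mu_l)\le r_lV^*(\mu_l)\quad\Longrightarrow\quad V(\mu)\le\Big(\sum r_l\Big)V^*(\mu). \tag{2.1}$$

*Step 2: one rank.* Every pair satisfies $P(A)\le20p$. There are three cases.

- If $g\ge1$, this follows from (F1).
- If $k=1$, then $P(A)\le\min(1,nt)\le2p$.
- Otherwise $p\ge P(W>0)$, where $W$ is a centered $\mathrm{Bin}(n,(k-1)/n)$ rv. Here $EW^2\ge\frac12$, so $EW^4\le5(EW^2)^2$. Hölder's inequality then gives $P(W>0)\ge1/20$.

By reflection, also $1-P(A)\le20(1-p)$. For $s\le t$, the events $A=(k,s)$ and $B=(k,t)$ have covariance $P(A)[1-P(B)]$. Therefore

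$$R_n(k,k)\le400. \tag{2.2}$$

*Step 3: normal approximation.* Fix a small $\varepsilon>0$ and let $L\to\infty$. Let $\Gamma(x,y;\rho)$ be the covariance of $1\{Z_1\ge x\}$ and $1\{Z_2\ge y\}$, where $Z_1,Z_2$ are standard normal with correlation $\rho$.

Consider pairs with $v\ge L^{1/2}$ and $|g|\le v^{1/2}/\varepsilon$. For these, uniformly,

$$nt(1-t)\sim\sigma_k^2:=k(n-k)/n\in[v/2,v],\qquad \log\frac t{1-t}-u_k\to0.$$

Under $P^*$, the counts $N(s)$ and $N(t)$ with $s\le t$ have correlation $[s(1-t)/(t(1-s))]^{1/2}$. Apply the bivariate Liapounov theorem along subsequences. Uniformly over such pairs $A=(j,s)$ and $B=(k,t)$, it gives

$$\operatorname{Cov}^*(1_A,1_B)=\Gamma\big(g_A/\sigma_j,\ g_B/\sigma_k;\ e^{-|u_j-u_k|/2}\big)+o(1). \tag{2.3}$$

Put

$$\gamma(u)=\Gamma(0,0;e^{-|u|/2})=\frac1{2\pi}\arcsin e^{-|u|/2}.$$

This function is convex and decreasing on $[0,\infty)$, and

$$\int_{-\infty}^\infty\gamma=\frac2\pi\int_0^1\frac{\arcsin x}{x}\,dx=\log2. \tag{2.4}$$

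*Step 4: the upper bound in* (i). We split $\mu$ into four parts and use (2.1). In treating each part we again call it $\mu$.

(a) *Pairs with $v<L^{1/2}$.* These involve at most $2L^{1/2}+1$ ranks. By (2.1) and (2.2), the ratio is $O(L^{1/2})$. In the other three parts $v\ge L^{1/2}$.

(b) *Pairs with $|g|\le\varepsilon v^{1/2}$.* We have $|\Gamma(x,y;\rho)-\Gamma(0,0;\rho)|\le(|x|+|y|)/\sqrt{2\pi}$. So for large $L$, (2.3) and (F3) give

$$\operatorname{Cov}^*(1_A,1_B)\ge\gamma_\varepsilon(u_j-u_k),\qquad\text{where }\gamma_\varepsilon=(\gamma-2\varepsilon)_+.$$

By convexity, $\gamma_\varepsilon(u)=\int(y-|u|)_+\,\nu(dy)$ for a measure $\nu$ on a bounded interval $(0,y_\varepsilon]$. Moreover $\int y^2\,d\nu=\int\gamma_\varepsilon$.

Let $\tilde\mu$ be the image of $\mu$ under $(k,t)\mapsto u_k$, and let $\|\mu\|$ be its mass. Since $\tilde\mu$ lives on an interval of length $L$,

$$\iint(y-|u-u'|)_+\,d\tilde\mu\,d\tilde\mu=\int\tilde\mu([x,x+y])^2\,dx\ge\frac{y^2\|\mu\|^2}{L+y}.$$

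Thus $V^*(\mu)\ge\|\mu\|^2(L+y_\varepsilon)^{-1}\int\gamma_\varepsilon$. Trivially $V(\mu)\le\|\mu\|^2/4$. The ratio is therefore at most $(L+y_\varepsilon)/(4\int\gamma_\varepsilon)$.

(c) *Pairs with $\varepsilon v^{1/2}<|g|\le v^{1/2}/\varepsilon$.* Let $m_l$ be the mass of the pairs with $\lfloor u_k\rfloor=l$. The function $\Gamma$ is continuous, and it is positive for $\rho>0$. So for large $L$, (2.3) gives $V^*(\mu)\ge c_\varepsilon\sum m_l^2$.

We claim that for each $\eta>0$ there is a $d_0$ such that, for large $L$,

$$\operatorname{Cov}(1_A,1_B)\le\eta\qquad\text{whenever }\big||u_j|-|u_k|\big|\ge d_0.$$

Suppose not. Since $|u_k|=\log(n/v_k)+O(1)$, there is then a sequence of rows and of pairs $A=(j,s)$, $B=(k,t)$ with

$$v_j\to\infty,\qquad v_j/v_k\to0,\qquad \operatorname{Cov}(1_A,1_B)>\eta.$$

Chebyshev's inequality forces $\operatorname{Var}N(s)\ge\eta\varepsilon^2v_j$ and $\operatorname{Var}N(t)\ge\eta\varepsilon^2v_k$. On the other hand,

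$$0\le\operatorname{Cov}[N(s),N(t)]=\sum_iG_i(s\wedge t)[1-G_i(s\vee t)]\le n\min(s,1-s)\le2v_j.$$

So the correlation of the two counts tends to $0$. By Liapounov's theorem the standardized counts are asymptotically independent normal. Hence $\operatorname{Cov}(1_A,1_B)\to0$, a contradiction.

At most $L+2$ of the $m_l$ are nonzero, so the claim gives

$$V(\mu)\le[\eta(L+2)+4d_0+10]\sum m_l^2.$$

Since $\eta$ is arbitrary, the ratio is $o(L)$.

(d) *Pairs with $|g|>v^{1/2}/\varepsilon$.* Here we need the following result, whose proof is postponed.

**PROPOSITION 1.** *Call a pair remote if $v\ge w^2$ and $g\ge wv^{1/2}$, where $w$ exceeds a suitable absolute constant. Let $\mu$ be carried by remote pairs with $a\le k\le b$. Suppose that all of them have $k\le n/2$, or that all have $k>n/2$. Then*

$$V(\mu)\le C\big(1+Le^{-cw^2}\big)V^*(\mu).$$

Split part (d) according to the sign of $g$, and reflect the negative part. Reflection preserves $L$, replaces $g$ by $1-g$, and changes $v$ by at most $1$. Then split each piece at $n/2$. For large $L$, the proposition applies to all four pieces with $w=1/(2\varepsilon)$.

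Adding the ratios from (a)–(d), we obtain

$$\limsup\frac{R_n(a,b)}{L}\le\frac1{4\int\gamma_\varepsilon}+Ce^{-c/\varepsilon^2}.$$

Let $\varepsilon\to0$ and use (2.4).

*Step 5: the lower bound in* (i). Fix $\delta>0$, and note that $n\ge e^{L/2}$. Discarding the ranks with $v<L$ shortens the range of $u_k$ by $O(\log L)$. On what remains, consecutive $u_k$ differ by $O(1/L)$. So we can choose $M\sim L/\delta$ ranks $k_1<\dots<k_M$ in $[a,b]$ with

$$v_{k_l}\ge L,\qquad u_{k_l}=u_{k_1}+(l-1)\delta+O(1/L).$$

Put $t_l=(k_l-\frac12)/n$, let $h(x)$ be the number of $t_l<x$, and take

$$T=\sum_lh(\beta_{(k_l)})=M^2-\sum_{l,l'}1\{N(t_{l'})\ge k_l\}.$$

For the row (1.5) we have $N(t_l)=k_l-1+\xi$ for every $l$, where $\xi=1\{\beta_1\le 1/(2n)\}$. The terms with $l\ne l'$ are therefore constant, and each term with $l=l'$ equals $\xi$. Hence $\operatorname{Var}T=M^2/4$.

Now work under $P^*$. For $l\ne l'$ we have $|k_l-k_{l'}|\ge c_\delta v_{k_{l'}}$. By Bernstein's inequality, the corresponding term has variance at most $e^{-c_\delta L}$. The standard deviation of the sum of all these terms thus tends to $0$.

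The diagonal terms numbered $l$ and $l'$ have covariance $\gamma((l-l')\delta)+o(1)$, by (2.3). This covariance is also at most $Ce^{-|l-l'|\delta/2}$, by (F4). Dominated convergence and (2.4) give

$$\operatorname{Var}^*T\le(1+o(1))M\sum_{i\in\mathbb Z}\gamma(i\delta)\le(1+o(1))M\Big(\frac14+\frac{\log2}{\delta}\Big).$$

The ratio is at least $(1+o(1))L/(\delta+4\log2)$. Let $\delta\to0$.

*Step 6: proof of* (ii). By (i) there is an $L_0$ such that $R_n(a,b)\le L$ whenever $L\ge L_0$. Suppose that $L<L_0$. If $2\log n\ge L_0$, enlarge $[a,b]$ one rank at a time until its logit length lies in $[L_0,L_0+2]$. This cannot decrease $R_n$. If $2\log n<L_0$, then (2.1) and (2.2) give $R_n(a,b)\le400e^{L_0/2}$. □

It remains to prove Proposition 1. For a pair with $1\le k<n$ and $g>0$, define

$$I=k\log\frac k{nt}+(n-k)\log\frac{n-k}{n(1-t)},\qquad \theta=\log\frac{k(1-t)}{(n-k)t},\qquad z=\frac{\min(g,v)}{v^{1/2}}.$$

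The first lemma is a form of the classical estimate of binomial tails; compare Bahadur (1960).

**LEMMA 1.** (i) *We have $\min(1,\theta)\asymp z/v^{1/2}$ and $\min(v,I)\asymp z^2$. If $I\le2v$, then $\theta\le C$.*

(ii) *We have $p\le Ce^{-I}/z$. If $z\ge1$, then also $p\ge ce^{-I}/z$.*

**PROOF.** In terms of $g$,

$$\theta=\log\frac k{k-g}+\log\frac{n-k+g}{n-k},\qquad I=\int_0^g\Big(\frac y{k-y}+\frac y{n-k+y}\Big)dy.$$

Hence $\theta\ge\log(1+g/v)$ and $I\ge\frac14\min(g^2/v,g)$. When $g\le v/2$, also $\theta\le3g/v$ and $I\le2g^2/v$. This gives the first two assertions. If $I\le2v$, then $g\le8v$ and $\log[k/(k-g)]\le1+I/k\le3$. So $\theta\le C$.

Let $b_l=P^*(N(t)=l)$. Stirling's formula gives $b_k\asymp e^{-I}v^{-1/2}$. For $l\ge k$,

$$\frac{b_{l+1}}{b_l}=e^{-\theta}\,\frac{n-l}{n-k}\cdot\frac k{l+1}\le e^{-\theta}.$$

Summing a geometric series gives the upper bound in (ii).

If $g\ge v/8$, the lower bound follows from $p\ge b_k$. Otherwise let $y=\lfloor v/g\rfloor\le v^{1/2}$. For $k\le l\le k+y$ we have

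$$b_l\ge b_ke^{-\theta y}(1-y/v)^{2y}\ge cb_k.$$

Thus $p\ge cb_kv/g$. □

From now on all pairs are remote and lie on the same side of $n/2$. In particular $z\ge w$ and $I\ge cw^2$.

Given $A=(j,s)$ and $B=(k,t)$, label them so that $j\le k$, and put

$$D=k-j=|v_j-v_k|,\qquad \bar v=\max(v_j,v_k),\qquad \underline I=\min(I_A,I_B),\qquad \Delta=|I_A-I_B|,$$

$$d=d(A,B)=\Delta+D\min(1,\underline I/\bar v).$$

Call $A$ and $B$ *near* if $D\le\bar v/2$, and *far* otherwise.

The function $I$ is jointly convex in $(k,t)$. Its tangent plane at $A$ gives

$$I_B-I_A\ \ge\ \theta_AD-\frac{j(t-s)}s(1-e^{-\theta_A})\ =\ \theta_AD-\frac{(n-j)(t-s)}{1-s}(e^{\theta_A}-1). \tag{2.5}$$

**LEMMA 2.** *Under (1.1), $P(A\cap B)\le C(p_Ap_B)^{1/2}e^{-cd}$.*

**PROOF.** For far pairs, Lemma 1 gives

$$z_A^2+z_B^2\le C[\min(\bar v,\underline I)+\Delta]\le Cd.$$

For near pairs, it shows that $z_A^2/z_B^2$ and its reciprocal are at most $C(1+\Delta)$. In either case both ratios are at most $C(1+d)$. So (F1) and Lemma 1 yield

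$$P(A\cap B)\le\min(p_A,p_B)\le C(1+d)(p_Ap_B)^{1/2}e^{-\Delta/2}. \tag{2.6}$$

This settles $D=0$. Let $D\ge1$.

*Case 1: $k(t-s)/t\le D/4$.* If $t>s$, then $s\ge3t/4$ and $j(t-s)/s\le D/3$. So (2.5) gives $\Delta\ge\theta_AD/2$, and it gives the same when $t\le s$. By Lemma 1, $\theta_A\ge c\min(1,\underline I/\bar v)$. Hence $\Delta\ge cd$, and (2.6) suffices.

In the remaining cases $k(t-s)/t>D/4$. Let $f_A$ be the probability density equal to $j/(ns)$ on $[0,s]$ and to $(n-j)/[n(1-s)]$ on $(s,1]$. Define $f_B$ in the same way, and let $H=\int(f_Af_B)^{1/2}$.

On $(s,t]$ the ratio $f_B/f_A$ is a constant. It is at least $1+g_B/v_k$ when the ranks are at most $n/2$, and at least $1+g_A/v_j$ when they exceed $n/2$. Keep only this interval in $1-H=\frac12\int(f_A^{1/2}-f_B^{1/2})^2$. By Lemma 1,

$$n(1-H)\ge\frac{k(t-s)}{2t}\Big[1-(f_A/f_B)^{1/2}\Big]^2\ge cD\min(1,\underline I/\bar v).$$

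Thus $H^n\le e^{-c(d-\Delta)}$. It is now enough to prove

$$P(A\cap B)\le C(1+d)(p_Ap_B)^{1/2}H^n, \tag{2.7}$$

because the geometric mean of (2.6) and (2.7) gives the lemma.

Put

$$x_1=e^{(\theta_A+\theta_B)/2},\qquad x_2=e^{\theta_B/2},\qquad \Lambda=[sx_1+(t-s)x_2+1-t]^n.$$

The density $f_A$ is proportional to $\exp(\theta_A1_{[0,s]})$, and similarly for $f_B$. Direct substitution, followed by Lemma 1, gives

$$\Lambda x_1^{-j}x_2^{-D}=e^{-(I_A+I_B)/2}H^n\le C(z_Az_Bp_Ap_B)^{1/2}H^n. \tag{2.8}$$

*Case 2: $A$ and $B$ are far.* By the arithmetic–geometric mean inequality and (1.1),

$$E\big[(x_1/x_2)^{N(s)}x_2^{N(t)}\big]\le\Lambda.$$

Markov's inequality then bounds $P(A\cap B)$ by the left side of (2.8). Since $z_Az_B\le Cd$, (2.7) follows.

*Case 3: $A$ and $B$ are near.* Now the factor $(z_Az_B)^{1/2}$ in (2.8) must be removed. We do this by merging the two counts into one count to which (F1) applies.

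Let $\lambda=(x_2-1)/(x_1-1)\in(0,1)$. Count every observation in $[0,s]$, and count each observation in $(s,t]$ independently with probability $\lambda$. The total $\tilde N$ is a sum of $n$ independent indicators. Its mean is $n\tau$, where $\tau=s+\lambda(t-s)$, and

$$[1+\tau(x_1-1)]^n=\Lambda.$$

Given any sample in $A\cap B$, the count $\tilde N$ is stochastically at least $j+W$, where $W\sim\mathrm{Bin}(D,\lambda)$. So for each integer $y$,

$$P(A\cap B)\,P(W\ge y)\le P(\tilde N\ge j+y). \tag{2.9}$$

Let $\lambda'=\lambda x_1/x_2\in[\lambda,1)$ and $W'\sim\mathrm{Bin}(D,\lambda')$. A change of measure gives

$$P(W\ge y)=x_2^Dx_1^{-y}\pi_y,\qquad\text{where }\pi_y=E[x_1^{y-W'};\,W'\ge y].$$

By (F2) and Chebyshev's inequality, $W'$ lies in $[\lfloor D\lambda'\rfloor,\ D\lambda'+D^{1/2})$ with probability at least $\frac14$. Cut the integers of this interval into blocks of length $\lceil1/\log x_1\rceil$. The number of blocks is at most

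$$3+D^{1/2}\min(1,\log x_1)\le C(1+d)^{1/2}.$$

The last inequality holds because $\min(1,\log x_1)^2\le C\min(1,(\underline I+\Delta)/\bar v)$ by Lemma 1, and $D\le\bar v$.

Let $y$ be the left end of the most probable block. Then

$$\lambda D-1\le y\le D,\qquad \pi_y\ge c(1+d)^{-1/2}.$$

Consider the pair $A'=(j+y,\tau)$. It has $v_{A'}\in[\bar v/2,\bar v]$, and

$$g_{A'}\ge(1-\lambda)g_A+\lambda g_B-1\ge\tfrac12\min(g_A,g_B)\ge1.$$

Hence $z_{A'}\ge c\min(z_A,z_B)$. Also

$$e^{-I_{A'}}=\min_{x\ge1}x^{-j-y}[1+\tau(x-1)]^n\le\Lambda x_1^{-j-y}.$$

By (F1) and Lemma 1, the right side of (2.9) is at most $C\Lambda x_1^{-j-y}/\min(z_A,z_B)$. Therefore

$$P(A\cap B)\le\frac{C(1+d)^{1/2}}{\min(z_A,z_B)}\,\Lambda x_1^{-j}x_2^{-D}.$$

Now (2.8) and the bound on the ratio of $z_A$ to $z_B$ give (2.7). □

We next group the remote pairs so that pairs in the same group are strongly correlated under $P^*$. Put

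$$\varphi_m(v)=\int_0^v\min(1,m/x)\,dx.$$

A *cell* consists of the pairs with given values of the *level* $m=\lfloor I\rfloor$ and the *index* $\lfloor\varphi_m(v)\rfloor$. All levels are as large as we please, because $w$ is large.

**LEMMA 3.** *If $A$ and $B$ belong to the same cell, then $\operatorname{Cov}^*(1_A,1_B)\ge c(p_Ap_B)^{1/2}$.*

**PROOF.** We have $\Delta<1$ and $D\min(1,m/\bar v)<1$. So either $D=0$, or else $m<\bar v$ and $D<\bar v/m$. In both cases $p_A\asymp p_B$ by Lemma 1, and both probabilities are small. It therefore suffices to show that $P^*(A\cap B)\ge cp_A$.

If $D=0$ or $t\le s$, the events are nested and this is clear. So assume $D\ge1$ and $t>s$.

Then $I_A\le\bar v\le2v_j$. By Lemma 1, $\theta:=\theta_A\asymp(m/\bar v)^{1/2}$, so $\theta\le C$ and $\theta^2D\le C$. Let $q=(t-s)/(1-s)$. From (2.5),

$$(n-j)q\ge\frac{\theta D-1}{e^\theta-1}\ge D-\frac{\theta D}2-\frac1\theta\ge D-\frac{C_1}\theta$$

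for an absolute constant $C_1$. Take $y=\lceil2C_1/\theta\rceil$. Since $m$ is large, $y\le v_j^{1/2}$ and $D\le(n-j)/2$. Consequently

$$(n-j-y)q\ge D-C_1/\theta-y/2\ge D-y.$$

Given $N(s)\ge j+y$, the count $N(t)$ is stochastically at least $j+y+\mathrm{Bin}(n-j-y,q)$. By (F2),

$$P^*(A\cap B)\ge\tfrac12P^*(N(s)\ge j+y).$$

Finally, $\partial I/\partial k=\theta$ and $\partial^2I/\partial k^2=1/k+1/(n-k)$. So passing from $(j,s)$ to $(j+y,s)$ increases $I$ by at most $y\theta+Cy^2/v_j\le C$. It changes $z$ by a bounded factor, because $y\le v_j^{1/2}\le g_A$. Lemma 1 now gives $P^*(N(s)\ge j+y)\ge cp_A$. □

**PROOF OF PROPOSITION 1.** For a cell $Q$, let $\omega_Q=\int_Qp_A^{1/2}\,\mu(dA)$. Lemma 3 and (F3) give

$$V^*(\mu)\ge c\sum_Q\omega_Q^2.$$

Let $d(Q,Q')$ be the infimum of $d(A,B)$ over $A\in Q$ and $B\in Q'$, with ranks in $[a,b]$. Lemma 2 and the inequality $2\omega_Q\omega_{Q'}\le\omega_Q^2+\omega_{Q'}^2$ give

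$$V(\mu)\le E\Big(\int1_A\,d\mu\Big)^2\le C\Big[\sup_Q\sum_{Q'}e^{-cd(Q,Q')}\Big]\sum_Q\omega_Q^2.$$

To bound the bracket, fix $Q$ at level $m$. For $Q'$ at level $m'$ put $i=|m-m'|$, so that $d\ge\Delta\ge i-1$.*Near pairs.* Since $m'\le(1+i)\min(m,m')$, near pairs $A\in Q$ and $B\in Q'$ satisfy

$$|\varphi_{m'}(v_A)-\varphi_{m'}(v_B)|\le D\min(1,2m'/\bar v)\le2(1+i)d.$$

Also $\varphi_{m'}(v_A)$ varies by at most $1+i$ as $A$ runs over $Q$. So for every $r\ge0$, at most $C(1+r)^3$ cells contain a pair that is near some $A\in Q$ and has $d\le r$. Near pairs therefore contribute at most $C$ to the sum.

*Far pairs.* Here

$$2d\ge\min(\bar v,\underline I)+\Delta\ge\min(v_B,I_B)\ge\min(l',m'),$$

where $l'$ is the index of $Q'$. Hence $d\ge\frac14\min(l',m')+\frac12(i-1)$.

On one side of $n/2$, $\log v$ varies by at most $L+1$ over the ranks in $[a,b]$. So there are at most $2+m'(L+1)$ relevant cells at level $m'$. Separating the cells with $l'\le m'$ from the others, we see that far pairs contribute at most

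$$C\sum_{i\ge0}e^{-ci}\sum_{l'\ge0}e^{-cl'}+C\sum_{m'\ge cw^2}[2+m'(L+1)]e^{-cm'}\le C\big(1+Le^{-cw^2}\big).$$

This proves the proposition, and with it Theorem 2. □

## 3. Linear combinations of functions of order statistics in the non-i.i.d. case

Let $\alpha_1,\dots,\alpha_n$ be independent rv's with arbitrary df's $F_1,\dots,F_n$, and let $\bar F=n^{-1}\sum F_i$. Consider

$$T_n=\sum_{k=a}^bc_k\,h(\alpha_{(k)}), \tag{3.1}$$

where $h$ is nondecreasing. Let $T_n^*$ be the same statistic computed from an i.i.d. sample with df $\bar F$. We assume that each term of $T_n^*$ has finite variance.

**THEOREM 3.** (i) *If all $c_k\ge0$, then $\operatorname{Var}T_n\le R_n(a,b)\operatorname{Var}T_n^*$. In particular, uniformly in the df's, the weights and $h$,*

$$\operatorname{Var}T_n\le\big(\tfrac12+o(1)\big)(\log_2n)\operatorname{Var}T_n^*\qquad\text{as }n\to\infty.$$

*If also $\varepsilon n\le a\le b\le(1-\varepsilon)n$, where $0<\varepsilon\le\frac12$, then for every $n$*

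$$\operatorname{Var}T_n\le C\log(1/\varepsilon)\operatorname{Var}T_n^*.$$

(ii) *The constant $\frac12$ cannot be lowered, even for continuous df's, $h(x)=x$ and $c_k\in\{0,1\}$.*

(iii) *For weights of both signs the ratio can be as large as $(\frac19+o(1))n$ along odd $n$, even with $\bar F$ uniform and $h(x)=x$.*

**PROOF.** (i) Let $\zeta_1,\dots,\zeta_n$ be i.i.d. uniform and independent of the data, and put

$$\beta_i=\bar F(\alpha_i-)+\zeta_i[\bar F(\alpha_i)-\bar F(\alpha_i-)].$$

These rv's satisfy (1.1), and $\alpha_i=\bar F^{-1}(\beta_i)$ a.s. Apply Theorem 2 with $h_k=c_k\,h\circ\bar F^{-1}$. In the trimmed case, $L\le2\log(1/\varepsilon)$.

(ii) For fixed $n$, approximate the step function of Step 5, boundedly and almost everywhere, by continuous strictly increasing functions $\tilde h$. Take $\alpha_i=\tilde h(\beta_i)$ with the row (1.5). Both variances converge to those computed in Step 5.

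(iii) Keep $\beta_1$ as in (1.5). Divide the rest of $[0,1]$ into $(n-1)/2$ intervals of length $2/n$, and place two independent uniform observations in each. Consider

$$\int_0^1(-1)^{N(t)}\,dt=\text{const}+2\sum_k(-1)^{k-1}\beta_{(k)}.$$

In each interval, the gap between the two observations covers one third of the length on average. So given the end at which $\beta_1$ falls, the statistic has conditional mean $\pm\frac13+O(1/n)$. Its variance is thus at least $\frac19+o(1)$. In the i.i.d. case it is a signed sum of the $n+1$ uniform spacings, and has variance at most $1/(n+2)$. □

There is no conflict with the limit theorems cited in Section 1. In the example of Step 5 the weights sit exactly at the jumps of $h$, which their regularity assumptions exclude. The single rv $\beta_1$ then moves all $M$ selected order statistics across their jumps together. In an i.i.d. sample, crossings at widely separated logits are nearly independent.

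We have not obtained a rate for the $o(1)$ in Theorem 2, nor the best constant for a single order statistic. That constant is finite by (2.2), and it exceeds $1$. To see this, let $\beta_i$ be uniform on $[(i-1)/n,i/n]$ and take $T=1\{\beta_{(1)}>s/n\}$ with $0<s<1$. The variance ratio tends to $s(1-s)/[e^{-s}(1-e^{-s})]$, which is greater than $1.09$ at $s=0.35$.
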